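# Which triplet scores come from a metric?

Claude

*Autonomous unpublished manuscript*

**Abstract**
The outlier, central, and rank scores measure the centrality of an item by counting the roles it plays in triplets. They can be computed from any collection of answers, whether or not a distance explains these answers. We ask which scores are attained by actual datasets. For each of the three scores, the attainable vectors are described up to an error $O(1/n)$ by inequalities of the kind Landau found for tournaments, and we determine exactly which weightings of the roles have this property. For the central and outlier scores together, metric data satisfy no linear inequality beyond those that hold for arbitrary answers. They do satisfy a nonlinear inequality that arbitrary answers can violate by a constant. Finally, the two scores can be prescribed independently of each other on one quarter of their range, and this constant is optimal.

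**Keywords** Triplets · Centrality measures · Lens depth · Score sequences · Ordinal embedding

## 1 Introduction

Suppose that a crowd has examined every triplet of $n$ items and sorted its three sides, giving answers of the form

$$d(x,y)<d(x,z)<d(y,z). \tag{1}$$

In Eq. (1), $x$ is the *central* item, $y$ the *middle* item, and $z$ the *outlier*. Counting how often an item is central gives the central score [7], and counting how often it is the outlier gives the outlier score [5]. Rendsburg and Garreau [13] pointed out that neither score singles out the middle item, and introduced the rank score, which gives it half a point.

These scores are read as geometric statements about a dataset, but computing them does not require the distance $d$ to exist. For most collections of answers it does not: there are $6^{\binom n3}$ collections, and at most $\binom n2!$ come from a metric. This raises the question of *which score vectors come from a metric*. In particular, can the scores alone reveal that a crowd is inconsistent? And does geometry impose any relation between the three scores other than the linear identity in [13, Proposition 1]? The answers turn out to depend on the middle item.

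We prove the following results.

- **Characterization of a single score.** Give weights $\alpha,\beta,\gamma$ to the central, middle, and outlier roles. Every score vector of arbitrary answers is reproduced by Euclidean data up to $O(1/n)$ if and only if $\beta$ lies between $\alpha$ and $\gamma$, or $\alpha=\gamma$. For all other weights, the worst-case error is bounded away from zero.
- **No linear relation.** For every $n$, the pairs (central scores, outlier scores) of metric data and of arbitrary answers have the same convex hull.
- **A nonlinear relation.** In metric data, an item that is rarely central and rarely an outlier forces the rank scores to be spread out. This gives an explicit certificate of inconsistency.
- **Independence up to one quarter.** Any central scores and any outlier scores occur together, up to $O(1/n)$, once both are shrunk toward their mean by the factor $1/4$. No larger factor works.

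Section 2 reviews earlier work and Sect. 3 fixes notation and provides two tools. We treat one score in Sect. 4 and two scores in Sect. 5. The three longer proofs are in the Appendix.

## 2 Related work

The central score is the sample version of the lens depth of Liu and Modarres [9]. The rank score is an average win rate, and appears in that form in the work of Lyu and Zhou [10]. The literature on these scores studies consistency and the axioms of statistical depth [3, 7, 10, 13]. To our knowledge, the set of attainable score vectors has not been considered.

Without a metric, the question is classical. Landau [8] characterized the score sequences of tournaments by linear inequalities. Arbitrary answers to Eq. (1) form a 3-hypertournament, and Zhou, Yao, and Zhang [16] showed that an integer vector is the vector of outlier counts of such an object if and only if any $k$ entries sum to at least $\binom k3$, with equality for $k=n$. That result does not require different triplets to be consistent. On the geometric side, every ordering of the pairs is Euclidean [2], and Ranđelović [12] studies which nearest and farthest neighbor maps can occur together. In voting theory, Saari [14] showed that different positional rules can produce unrelated rankings. There the ballots can be chosen freely, whereas here they must all come from one symmetric distance.

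Our constructions use three known ideas. We fit one strength per item to prescribed scores, as is done in the Bradley–Terry model [1]. We convexify, take a fixed point, and round, as in Starr's approximate equilibria [15]. The constant $1/4$ comes from Goodman's count of monochromatic triangles [4].

## 3 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge3$. Each item lies in $N:=\binom{n-1}2$ triplets. We write $xy$ for the pair $\{x,y\}$.

**Definition 1** (*Labelings*) A *labeling* assigns the roles central, middle, and outlier bijectively to the items of every triplet. It is *metric* if there is a metric on $V$ with distinct distances in which these items lie opposite the longest, middle, and shortest side, respectively.

**Definition 2** (*Counts and scores*) Let $c(x)$, $m(x)$, and $o(x)$ be the numbers of triplets in which $x$ has the three roles. For non-constant weights $w=(\alpha,\beta,\gamma)$, put

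$$s_w:=\alpha c+\beta m+\gamma o,\qquad S_w:=s_w\Big/\binom n2 .$$

The scores $S_C$, $S_R$, and $S_O$ of [13] have the weights $(1,0,0)$, $(1,\tfrac12,0)$, and $(0,0,1)$. We mostly work with counts. They are of order $n^2$, so an error $O(n)$ in a count is an error $O(1/n)$ in a score.

The next two propositions are standard.

**Proposition 1** (Orders of pairs are Euclidean) *Every total order of the pairs is the order of the distances between $n$ points in $\mathbb R^{n-1}$.*

*Proof* Give the $i$th pair the squared length $1+i\eta$. For small $\eta>0$, the associated Gram matrix is close to that of a regular simplex, and hence positive definite. □

To construct a dataset, it therefore suffices to order the pairs. Reversing the order exchanges $c$ and $o$.

**Proposition 2** (Landau polytope) *Let $w_1\ge w_2\ge w_3$ be the sorted weights, and put*

$$v^*_i:=w_1\binom{n-i}2+w_2(i-1)(n-i)+w_3\binom{i-1}2 .$$

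*The convex hull $\mathcal P_w$ of the vectors $s_w$ of all labelings consists of those $v\in\mathbb R^n$ for which any $k$ entries sum to at most $v_1^*+\dots+v_k^*$, with equality for $k=n$.*

*Proof* If $\pi_1\ge\dots\ge\pi_n$, then $\langle\pi,s_w\rangle$ is maximized by giving larger weights to smaller indices in every triplet. This yields $s_w=v^*$, so $\mathcal P_w$ is the convex hull of the permutations of $v^*$. We have $v^*_i-v^*_{i+1}=(w_1-w_2)(n-i-1)+(w_2-w_3)(i-1)\ge0$. By Rado's theorem [11], the convex hull of the permutations of a non-increasing vector is given by the stated conditions. □

The central and outlier scores have the same polytope, which we call $\mathcal P$. Its conditions say that any $k$ entries sum to at least $\binom k3$, with equality for $k=n$. For the rank score, $\binom k3$ is replaced by $\frac{n-2}2\binom k2$.

Our first tool shows that a map with small jumps comes close to a target if it points away from that target at infinity.

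**Lemma 1** (Approximate fixed point) *Let finitely many hyperplanes cut $\mathbb R^k$ into open cells, and let $G$ be an $\mathbb R^k$-valued map that is constant on each cell. Let $v\in\mathbb R^k$ and $\varepsilon,b,K\ge0$ satisfy the following.*

1. *On every cell, $\langle\pi,G(\pi)-v\rangle\ge-\varepsilon\|\pi\|_1-K$.*
2. *The values of $G$ on two cells with intersecting closures differ by at most $b$ in each coordinate.*

*Then $\|G-v\|_\infty\le\varepsilon+b$ on some cell.*

*Proof* Let $\Gamma(\pi)$ be the convex hull of the values of $G$ on the cells whose closure contains $\pi$. Fix $\varepsilon'>\varepsilon$ and put

$$\Phi(\pi):=\Gamma(\pi)-v+\varepsilon'\{\xi\in[-1,1]^k:\langle\xi,\pi\rangle=\|\pi\|_1\}.$$

This map has a closed graph and non-empty convex values, all contained in a Euclidean ball of some radius $M$ around the origin. By condition 1, every $\zeta\in\Phi(\pi)$ satisfies $\langle\pi,\zeta\rangle\ge(\varepsilon'-\varepsilon)\|\pi\|_1-K$. Choose $R$ such that this is at least $M^2/2$ whenever $\|\pi\|_2\ge R$. For such $\pi$ we get $\|\pi-\zeta\|_2\le\|\pi\|_2$.

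Hence $\pi\mapsto\pi-\Phi(\pi)$ maps the closed ball of radius $R+M$ into itself. Kakutani's theorem [6] gives a fixed point $\pi_0$, so $0\in\Phi(\pi_0)$. By condition 2, $\|G-v\|_\infty\le\varepsilon'+b$ on each cell whose closure contains $\pi_0$. As there are finitely many cells, we can let $\varepsilon'\downarrow\varepsilon$. □

Our second tool bounds the jumps. Call a function $\ell$ on the pairs *generic* if its values and the number $1$ are linearly independent over $\mathbb Q$.

**Lemma 2** (Few ties) *Let $\ell$ be generic, $\pi\in\mathbb R^n$, and $h(xy)=\ell(xy)\pm\pi_x\pm\pi_y$ on a set $E$ of pairs, with any choice of signs. Suppose that $I$ pairs have an integer value and $J$ pairs share a non-integer value with another pair. Then $2I+J\le2n$.*

*Proof* There are at most $|E|-I-J/2$ distinct non-integer values. Together with $1,\pi_1,\dots,\pi_n$, they span a $\mathbb Q$-vector space that contains $1$ and all $\ell(e)$, $e\in E$. Thus $|E|+1\le|E|-I-J/2+n+1$. □

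## 4 Characterization of a single score

Every metric labeling has $s_w\in\mathcal P_w$. In this section, we determine the weights for which metric labelings fill the whole polytope.

### 4.1 Three types of weights

The first type contains all compromises between the central and the outlier score.

**Proposition 3** (Monotone weights) *Let $w=(1,\theta,0)$ with $0\le\theta\le1$. For every $v\in\mathcal P_w$, there is a metric labeling with $\|s_w-v\|_\infty\le2n$.*

*Proof* Fix a generic $\ell$ and order the pairs by

$$h(xy):=\ell(xy)-\pi_x-\pi_y. \tag{2}$$

Off the hyperplanes $h(e)=h(e')$, this defines a metric labeling. Let $G(\pi)$ be its vector $s_w$.

In a triplet $T$, the side opposite $x$ has the value $\pi_x+\ell(T\setminus x)-\sum_{y\in T}\pi_y$. The weights are thus handed out in the order of $\pi_x+\ell(T\setminus x)$. Hence the labeling maximizes $\langle\pi,s_w\rangle$ over all labelings, up to an additive constant that does not depend on $\pi$. This is condition 1 of Lemma 1 with $\varepsilon=0$.

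If the closures of two cells contain $\pi_0$, the role of $x$ in $\{x,y,z\}$ can differ between them only if $yz$ is tied with another pair at $\pi_0$. By Lemma 2, condition 2 holds with $b=2n$. □

Equation (2) has a geometric meaning. For almost every dataset $X_1,\dots,X_n$ in a Euclidean space, even on the line, the squared distances are generic. Take them as $\ell$ and append the coordinates $\sqrt{M-\pi_x}\,e_x\in\mathbb R^n$ to $X_x$, where $M>\max\pi$. The squared distances become $h+2M$. So almost every dataset can be given approximately any scores in the polytope by moving each item in a new direction of its own.

The second type counts only the middle role and needs a different construction.

**Proposition 4** (Middle score) *Let $w=(0,1,0)$. For every $v\in\mathcal P_w$, there is a metric labeling with $\|m-v\|_\infty\le2n$.*

*Proof* Fix a generic $\ell$. For $x<y$, put $h(xy):=\ell(xy)+\pi_x-\pi_y$, and let the *level* of $xy$ be the integer in $[x,y-1]$ nearest to $\lfloor h(xy)\rfloor$. Order the pairs by level, and within a level by $h$. This order is constant on the cells of the hyperplanes $h(e)=h(e')$ and $h(e)=j$, $j\in V$. Let $G(\pi)$ be its vector $m$.

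Let $i<j<k$. The side $ij$ has level below $j$ and the side $jk$ has level at least $j$. There are two cases.

- If $h(ik)<j$, then $ik$ and $ij$ are ordered by $h$, and both are shorter than $jk$. The middle item is $k$ if $h(ij)>h(ik)$, and $j$ otherwise.
- If $h(ik)>j$, then $ik$ and $jk$ are ordered by $h$, and both are longer than $ij$. The middle item is $i$ if $h(ik)>h(jk)$, and $j$ otherwise.

Up to constants, $h(ik)-j$, $h(ij)-h(ik)$, and $h(ik)-h(jk)$ equal $\pi_i-\pi_k$, $\pi_k-\pi_j$, and $\pi_i-\pi_j$. The middle item is therefore the winner of a knockout tournament in which $i$ meets $k$ and the winner meets $j$. Its value of $\pi$ is within a constant of the largest in the triplet, which gives condition 1 of Lemma 1 with $\varepsilon=0$.

Among the cells whose closure contains $\pi_0$, whether $x$ is the middle item of $\{i,j,k\}$ can vary only if, at $\pi_0$, either $h(ik)=j$ or the side opposite $x$ is tied. In the notation of Lemma 2, this concerns at most $I+(I+J)\le2n$ triplets. So condition 2 holds with $b=2n$. □

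For the third type, the metric leaves a trace in the score.

**Proposition 5** (Remaining weights) *Let $w=(\theta,1,0)$ with $0<\theta<1$, and suppose that $k:=\lfloor\theta n/20\rfloor\ge16$. There is a labeling, with vector $s_w^*$, such that every metric labeling satisfies*

$$\|s_w-s_w^*\|_1\ge\tfrac2{17}(1-\theta)k^3 .$$

*Proof* The idea is that all items which are in the middle for most pairs from a set $B$ must rank $B$ in nearly the same way, and this creates unequal scores within $B$. The full proof is in Appendix A. □

Together, the three propositions cover all weights.

**Theorem 1** (Landau's theorem for metrics) *Let $w=(\alpha,\beta,\gamma)$ and $\Delta:=\max w-\min w>0$.*

*(a) Suppose that $\beta$ lies in the closed interval between $\alpha$ and $\gamma$, or that $\alpha=\gamma$. Then for every $v\in\mathcal P_w$ there are $n$ points in $\mathbb R^{n-1}$ with $\|s_w-v\|_\infty\le2\Delta n$.*

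*(b) Otherwise, there is $\kappa=\kappa(w)>0$ such that for every large $n$, the score $S_w^*$ of some labeling satisfies $\frac1n\|S_w-S_w^*\|_1\ge\kappa$ for the score $S_w$ of every metric labeling.*

*Proof* Both statements are invariant under invertible affine changes of the weights and under exchanging $\alpha$ and $\gamma$. These operations bring $w$ into the form of Proposition 3 or 4 in case (a), and of Proposition 5 in case (b). □

In particular, for any one of $S_O$, $S_C$, and $S_R$, the scores of an arbitrary crowd are matched by a Euclidean dataset within $4/(n-1)$ at every item.

### 4.2 Exactness and dimension

The error term in Theorem 1(a) cannot be dropped.

**Proposition 6** (No exact version) *For every $n\ge5$, some labeling has outlier counts that no metric labeling has. The same holds for central counts.*

*Proof* Identify the first five items with $\mathbb Z_5$. Each of their triplets has the form $\{x-a,x,x+a\}$ for a unique $x$, which we make the outlier. In all other triplets, make the largest index the outlier. The first five counts are then equal to $2$. In any labeling with these counts, they are used up by the ten triplets among the five items, so we may assume $n=5$.

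Suppose that a metric has these counts and shortest pair $12$. If the second shortest pair meets it, say $13$, then item $1$ can be the outlier only in $\{1,4,5\}$, which is not enough. So we may take it to be $34$. The triplets containing $12$ or $34$ contribute $(1,1,1,1,2)$. The third shortest pair must contain $5$, since otherwise $o(5)\ge3$. By symmetry it is $15$, and then $o(1)=1$, a contradiction. Reversal gives the claim for $c$. □

For a fixed accuracy, the dimension does not have to grow with $n$.

**Corollary 1** (Bounded dimension) *In Theorem 1(a), let $p\ge3$ divide $n$. Then there are $n$ points in $\mathbb R^{p-1}$ with $\frac1n\|S_w-v/\binom n2\|_1=O(1/p)$, where the constant depends only on $w$.*

*Proof* Sort $v/\binom n2$ in decreasing order and cut it into $p$ equal blocks. Let $u\in\mathbb R^p$ be the block averages, and define $u^*$ in the same way from $v^*/\binom n2$. Replacing each entry by its block average causes a mean error $O(1/p)$. By Rado's theorem, $u$ is a convex combination of permutations of $u^*$.

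Both $u^*_j$ and the $j$th entry of the normalized vector $v^*$ for $p$ items equal $w_1(1-t)^2+2w_2t(1-t)+w_3t^2+O(1/p)$, where $t=j/p$. So $u$ is within $O(1/p)$ of the normalized polytope for $p$ items, and Theorem 1(a) gives $p$ points in $\mathbb R^{p-1}$ with scores $u+O(1/p)$. Replace each point by a tight cluster of $n/p$ points. Only a fraction $O(1/p)$ of the triplets at any item meet a cluster twice, so the scores change by $O(1/p)$. □

Some dependence on the dimension is necessary. A central item sees the other two at an angle above $60^\circ$. If the unit sphere is covered by $L$ sets of angular diameter $60^\circ$, it follows that $S_C\le1-1/L+o(1)$ at every item.

## 5 The central and the outlier score together

Since $c+m+o=N$, the *table* $(c,o)\in\mathbb R^{2n}$ determines every weighted score. We now compare the tables of metric and of arbitrary labelings.

### 5.1 Relations between the scores

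**Theorem 2** (No linear relation) *Every vertex of the convex hull of all tables is the table of a metric labeling. Hence every linear inequality in the scores that holds for all metric labelings holds for all labelings.*

*Proof* A vertex is the unique maximizer of $\langle f,c\rangle+\langle g,o\rangle$ for an open set of $(f,g)$. We can therefore assume that the numbers $f_x+g_z$, $x\ne z$, are distinct. The maximizing labeling chooses in each triplet the central item $x$ and the outlier $z$ with the largest $f_x+g_z$. Put $a_x:=e^{tf_x}$, $b_x:=e^{tg_x}$, and

$$h(xy):=\frac{b_x+b_y}{a_x+a_y}.$$

Clearing denominators shows that $h(yz)-h(xy)$ has the sign of

$$(a_xb_y+a_xb_z+a_yb_z)-(a_zb_y+a_zb_x+a_yb_x).$$

The six terms correspond to the six choices of central item and outlier. The first three are exactly the choices in which $x$ precedes $z$ in the order central, middle, outlier. For large $t$, the term of the optimal choice dominates. Thus $h(yz)>h(xy)$ if and only if $x$ precedes $z$ in the optimal labeling. Ordering the pairs by $h$, with ties between disjoint pairs broken arbitrarily, induces this labeling. □

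By Theorem 1(b), the metric tables nevertheless leave large parts of their convex hull empty. The next result describes one such part in terms of the three original scores.

**Theorem 3** (A nonlinear relation) *Let $\sigma_R$ be the standard deviation of the rank score of a uniformly random item. Every metric labeling satisfies, for every item $x$,*

$$18\,\bigl(S_C(x)+S_O(x)\bigr)+14\,\sigma_R\ \ge\ 1-\frac4n. \tag{3}$$

*Proof* We show that if $x$ is usually the middle item, then the rank scores are correlated with the order of the distances from $x$. The computation is in Appendix B. □

Arbitrary labelings can violate Eq. (3) at a constant fraction of the items. Make the smallest index the middle item of every triplet. The remaining pairs form a multigraph. Orient it so that in-degrees and out-degrees differ by at most one, and read each arc as pointing from the central item to the outlier. Then $|c-o|\le1$, so $\sigma_R=O(n^{-2})$. Moreover, $S_C(i)+S_O(i)\le2(i-1)/n$. The left side of Eq. (3) thus tends to $0$ for the first item, and is at most $1/2+o(1)$ for all $i\le n/72$.

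### 5.2 Independence up to one quarter

In the experiments of [13], the scores produce almost the same rankings. Our last result shows how far they can disagree. Write

$$\mathcal P^\lambda:=(1-\lambda)\tfrac N3\mathbf 1+\lambda\mathcal P$$

for the polytope $\mathcal P$ shrunk toward its center by the factor $\lambda\in[0,1]$.

**Theorem 4** (Independence of the two scores) *For all $u,v\in\mathcal P^{1/4}$, there are $n$ points in $\mathbb R^{n-1}$ with*

$$\|c-u\|_\infty\le10n\quad\text{and}\quad\|o-v\|_\infty\le10n .$$

*For every fixed $\lambda>1/4$, the statement for $\mathcal P^\lambda$ is false, even with error $o(n^2)$ and arbitrary labelings.*

*Proof* For the second claim, let $u=v$ be the shrunk copy of $v^*$. Then $u_1+v_1=\frac{2+4\lambda}3N$, whereas $c(1)+o(1)\le N$. For the first claim, we split the pairs into short and long ones using a Hadamard matrix. The order of the short pairs controls $o$, and the order of the long pairs controls $c$. The full proof is in Appendix C. □

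The vector with entries $(n-2)(n-i)/3$ lies in $\mathcal P$, and its shrunk copy has gaps $(n-2)/12$. Applying Theorem 4 to two permutations of it shows that any two rankings occur as the rankings by $S_C$ and by $S_O$, up to a bounded displacement of each item. For instance, $S_C$ and $S_O$ can agree up to $O(1/n)$ while ranging over $[1/4,5/12]$. The most central items for one score are then the strongest outliers for the other.

Theorem 4 also limits what certificates like Eq. (3) can detect. Take any labeling and replace each answer by a uniformly random one with probability at least $3/4$. The expected table lies in $\mathcal P^{1/4}\times\mathcal P^{1/4}$, so the expected scores are within $O(1/n)$ of those of a Euclidean dataset.

## 6 Conclusion and future work

Taken alone, each of the three comparison-based scores is asymptotically constrained only by counting, and we determined all weightings for which this is so. Taken together, the scores can certify that no metric explains the answers, but only through nonlinear inequalities.

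We did not obtain a complete description of the metric tables. Theorem 2 gives their convex hull, Theorem 4 gives a region that they fill, and Theorem 3 gives a region that they avoid. It also remains open whether the error $2\Delta n$ in Theorem 1(a) can be replaced by a constant, and which score vectors occur in a fixed dimension.

## Appendix

### A Proof of Proposition 5

We drop the index $w$ and write $s(X):=\sum_{x\in X}s(x)$. Split $V=A\cup B$ with $|B|=2k+1$. Then $a:=|A|\ge0.8n$, so $\theta a\ge16k$.

**The labeling.** In a triplet with exactly one item of $B$, make that item the outlier. In a triplet with exactly two items of $B$, make the item of $A$ the middle one, and choose the central item according to a fixed regular tournament on $B$. All other choices are arbitrary. Every $x\in B$ then satisfies

$$s^*(x)\le\theta ak+\binom{2k}2\le\theta ak+2k^2. \tag{4}$$

Now fix a metric $d$ with vector $s$, and put $\delta:=\|s-s^*\|_1$.

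**Bad pairs.** Call a pair $xx'\subset B$ *bad for* $y\in A$ if $y$ is not the middle item of $\{y,x,x'\}$. If the pair is not bad, then $d(x,x')$ lies between $d(y,x)$ and $d(y,x')$. Let $D_y$ be the number of pairs that are bad for $y$, and $D:=\sum_{y\in A}D_y$.

In every triplet, the constructed labeling gives $B$ the smallest possible total weight. A bad pair receives at least $1$ instead of $\theta$. Hence

$$(1-\theta)D\le s(B)-s^*(B)\le\delta. \tag{5}$$

**The items of $A$ nearly agree.** Let $y_0\in A$ minimize $D_y$. Let $B^-$ consist of the $k$ items of $B$ nearest to $y_0$, and $B^+:=B\setminus B^-$. Choose $\tau$, different from all distances, with $B^-=\{x\in B:d(y_0,x)<\tau\}$. For $y\in A$, put

$$U_y:=\{x\in B^-:d(y,x)>\tau\},\qquad W_y:=\{z\in B^+:d(y,z)<\tau\}.$$

A pair inside $U_y$ or inside $W_y$ is bad for $y$ or for $y_0$, since otherwise its length would be both below and above $\tau$. Thus $\binom{|U_y|}2+\binom{|W_y|}2\le2D_y$.

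For an integer $t\ge1$, the inequality of arithmetic and geometric means gives $t-1\le k/16+4(t-1)^2/k$. As $k\ge16$, it follows that $t\le k/8+\frac8k\binom t2$, which also holds for $t=0$. Therefore

$$|U_y|+|W_y|\le\frac k4+\frac{16D_y}k. \tag{6}$$

**Agreement favors $B^-$.** In a triplet consisting of $y\in A$ and two items of $B^-$, these two receive at least $\theta$ in total. If $x\in B^-\setminus U_y$ and $z\in B^+\setminus W_y$, then $d(y,x)<d(y,z)$. So $x$ is not the outlier of $\{y,x,z\}$ and receives at least $\theta$. Hence

$$s(B^-)\ge\theta\sum_{y\in A}\left[\binom k2+k(k+1)-(k+1)\bigl(|U_y|+|W_y|\bigr)\right].$$

Subtracting $s^*(B^-)$ and using Eqs. (4) and (6), we obtain

$$\delta\ge\theta(k+1)\sum_{y\in A}\left[\frac k4-\frac{16D_y}k\right]-2k^3\ge\frac{\theta ak^2}4-17\theta D-2k^3\ge2k^3-17\theta D.$$

By Eq. (5), $2k^3\le\delta\,(1+16\theta)/(1-\theta)\le17\delta/(1-\theta)$. □

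### B Proof of Theorem 3

List the other items as $y_1,\dots,y_{n-1}$ by increasing distance from $x$. Put $\varphi(y_i):=n/2-i$ and $\varphi(x):=0$, and consider

$$\Sigma:=\langle\varphi,c-o\rangle=\sum_T\bigl[\varphi(\text{central item of }T)-\varphi(\text{outlier of }T)\bigr].$$

We have $c-o=2\binom n2S_R-N$, $\sum\varphi=0$, and $\sum\varphi^2=n(n-1)(n-2)/12$. The Cauchy–Schwarz inequality gives

$$\Sigma\le\frac2{\sqrt3}\binom n2^2\sigma_R. \tag{7}$$

For a lower bound, call $y_iy_j$ *bad* if $x$ is not the middle item of $\{x,y_i,y_j\}$. There are $c(x)+o(x)$ bad pairs. The triplet $\{x,y_i,y_j\}$ contributes $|j-i|>0$ to $\Sigma$ if the pair is not bad, and at least $-(n-2)/2$ if it is.

Now let $i<j<k$. If neither $y_iy_j$ nor $y_jy_k$ is bad, then

$$d(y_i,y_j)<d(x,y_j)<d(y_j,y_k).$$

So $y_i$ precedes $y_k$ in the order central, middle, outlier, and $\{y_i,y_j,y_k\}$ contributes $k-i$, $j-i$, or $k-j$. In any case it contributes at least $-(k-i)$. Its contribution is therefore at least

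$$\min(j-i,k-j)-\tfrac32(k-i)\,\mathbb 1_{\{y_iy_j\text{ or }y_jy_k\text{ is bad}\}}.$$

Counting the index triples in which both gaps are at least $t$, for $t=1,2,\dots$, gives

$$\sum_{i<j<k}\min(j-i,k-j)=\binom{n-1}3+\binom{n-3}3+\dots\ge\frac12\binom n4 .$$

A bad pair $y_iy_j$ with $i<j$ is charged by the triples whose third index lies outside $[i,j]$. Their spans sum to

$$\sum_{t=1}^{n-1-j}(j-i+t)+\sum_{t=1}^{i-1}(j-i+t)\le\sum_{t=j-i+1}^{n-2}t\le N .$$

Each bad pair thus costs at most $\frac32N+\frac{n-2}2\le\frac32\binom n2$, and so

$$\Sigma\ge\frac12\binom n4-\frac32\binom n2^2\bigl(S_C(x)+S_O(x)\bigr).$$

Combining this with Eq. (7) and multiplying by $12/\binom n2^2$ yields

$$18\bigl(S_C(x)+S_O(x)\bigr)+8\sqrt3\,\sigma_R\ge\frac{(n-2)(n-3)}{n(n-1)}\ge1-\frac4n .$$

Since $8\sqrt3<14$, Eq. (3) follows. □

### C Proof of Theorem 4

**Short and long pairs.** There is a symmetric Hadamard matrix (Sylvester's) whose order is a power of two between $\lceil n/2\rceil$ and $n$. Let $H$ be a principal submatrix of order $\lceil n/2\rceil$, so that its operator norm is at most $\sqrt n$. Take an $n\times n$ principal submatrix of $\left(\begin{smallmatrix}H&-H\\-H&H\end{smallmatrix}\right)$ and set its diagonal to zero. The resulting symmetric matrix $\chi$ has off-diagonal entries $\pm1$, and its row sums $r_x$ and norm satisfy

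$$|r_x|\le2,\qquad\|\chi\|\le2\sqrt n+1\le3\sqrt n .$$

Call $xy$ *long* if $\chi_{xy}=1$ and *short* otherwise.

Fix a generic $\ell$. For $(f,g)\in\mathbb R^{2n}$, place all short pairs before all long pairs. Order the short pairs by $\ell(xy)+g_x+g_y$ and the long pairs by $\ell(xy)-f_x-f_y$. Off the hyperplanes where ties occur, let $G(f,g)$ be the resulting table $(c,o)$. By Lemma 2, at most $4n$ pairs are tied at any point. As in Proposition 3, condition 2 of Lemma 1 holds with $b=4n$.

We claim that, for a constant $K$ independent of $(f,g)$,

$$\langle g,o\rangle\ge\frac14\sum_T\max_Tg+\frac N4\sum_xg_x-6n\|g\|_1-K. \tag{8}$$

The first two terms equal $\max_{v\in\mathcal P^{1/4}}\langle g,v\rangle$. Reversing the order and replacing $(\chi,\ell)$ by $(-\chi,-\ell)$ gives the same bound for $\langle f,c\rangle$. So Eq. (8) implies condition 1 with target $(u,v)$ and $\varepsilon=6n$, and Lemma 1 proves the theorem.

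**One triplet.** Up to an additive constant, the value of $g$ at the outlier of $T$ is at least

- $\max_Tg$, if no side is long;
- the maximum of $g$ on the long side, if one side is long;
- the value of $g$ at the common item of the long sides, if two sides are long;
- $\min_Tg$, if all sides are long.

Call $T$ *pure* if its sides are all short or all long. Since $\min_Tg=\max_Tg-\sum_{xy\subset T}\max(g_x,g_y)+\sum_{x\in T}g_x$, all four expressions equal

$$\mathbb 1_{\{T\text{ pure}\}}\max_Tg\;-\sum_{\text{long }xy\subset T}\frac{\chi_{xz}+\chi_{yz}}2\max(g_x,g_y)\;+\sum_{x\in T}\mathbb 1_{\{xy,\,xz\text{ long}\}}\,g_x, \tag{9}$$

where $T=\{x,y,z\}$ in each summand. We sum the three terms over $T$.

**Second and third term.** In the second term, a long pair $xy$ gets the total coefficient $-(r_x+r_y-2)/2$, which has absolute value at most $3$. This term therefore sums to at least $-3n\|g\|_1$. In the third term, $g_x$ gets the coefficient $\binom{(n-1+r_x)/2}2$, which is within $n$ of $N/4$. This term sums to at least $\frac N4\sum_xg_x-n\|g\|_1$.

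**First term.** We have $\mathbb 1_{\{T\text{ pure}\}}=(1+\eta_T)/4$, where $\eta_T:=\sum_{x\in T}\chi_{xy}\chi_{xz}$. For $A\subseteq V$, put

$$F(A):=\sum_{T\subseteq A}\eta_T=\frac12\sum_{x\in A}(\chi\mathbf 1_A)_x^2-\binom{|A|}2 .$$

The norm bound gives $F(A)\le8n|A|$. Let $\xi:=\chi\mathbf 1_{A^c}$. Then $\chi\mathbf 1_A=r-\xi$ and $|\xi_x|\le|A^c|$, so

$$F(A)-F(V)\le\frac12\sum_{x\in V}\bigl(\xi_x^2+4|\xi_x|\bigr)+n|A^c|\le8n|A^c| .$$

With $A_t:=\{x:g_x\le t\}$, these two bounds yield

$$\sum_T\eta_T\max_Tg=\int_0^\infty\bigl(F(V)-F(A_t)\bigr)\,\mathrm dt-\int_{-\infty}^0F(A_t)\,\mathrm dt\ge-8n\|g\|_1 .$$

The first term of Eq. (9) thus sums to at least $\frac14\sum_T\max_Tg-2n\|g\|_1$. Adding the three bounds gives Eq. (8). □
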